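# POSITIVE MULTIPLIERS AT ALMOST EVERY PARETO VALUE OF LINEARLY PERTURBED COUNTABLY D.C. PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study programs in $\mathbb R^n$ with $p$ objectives, inequality constraints and an arbitrary closed set constraint. The functions are continuous and countably d.c., that is, differences of convex functions on each of countably many pieces. For almost every linear perturbation of the objectives and almost every right-hand side, all local Pareto minima with values outside a set of $(p-1)$-dimensional measure zero are locally properly efficient, and have positive multipliers for all objectives and all active inequalities. No constraint qualification or closedness condition on cones is used. For d.c. objectives on compact sets we also bound the distribution of the multipliers and of the trade-offs. Conversely, any continuous function that is not countably d.c., combined with linear objectives and $p\ge2$ additional variables, makes the conclusion fail on some closed set. Such a function can be $C^{1,\alpha}$ for every $\alpha<1$.

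*Mathematics Subject Classification:* 90C29, 90C46, 90C31, 26B25.

*Keywords:* Kuhn-Tucker conditions, proper efficiency, d.c. functions, generic optimality conditions.

## 1. Introduction

A multiplier rule for a Pareto minimum says nothing about an objective whose multiplier vanishes. One therefore wants all objective multipliers to be positive. A closely related requirement is Geoffrion's proper efficiency [11], which asks for bounded trade-offs between the objectives. Both can fail on a large part of the Pareto front. Let $\vartheta\ge0$ be a smooth function on $\mathbb R$ vanishing exactly on a Cantor set of positive measure, and minimize $(x,-\int_0^x\vartheta)$. Every point is a Pareto minimum, but positive multipliers are missing on a part of the front of positive length.

Maeda [19] obtains positive multipliers for differentiable problems under a qualification that involves the objectives. Giorgi, Jiménez and Novo [13] treat convex directional derivatives, and Ishizuka [15] treats inf-sup derivatives at properly efficient points. Nguyen and Luu [20], whose paper is our starting point, add a set constraint. They assume a qualification of Abadie type and the closedness of certain sums of sets, and their multipliers depend on a chosen convex subcone of the tangent cone. These results concern a single point. They do not tell on how much of the front the conclusion holds.

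Two kinds of answers to that question are known. Arrow, Barankin and Blackwell [1] and Henig [14] prove density of properly efficient values; see also [24]. The example above shows that density does not give full measure. The other answers are genericity theorems. Spingarn and Rockafellar [23] prove generic strict complementarity for sufficiently smooth programs. Related results on smooth Pareto sets and on parametric programs are in [18] and [16]. Pataki and Tunçel [22] treat conic convex programs, Drusvyatskiy and Lewis [8] convex and lower-$C^2$ functions, and Drusvyatskiy, Ioffe and Lewis [7] semialgebraic problems. In each case the constraints must be smooth, convex or tame.

Here the set constraint is any closed set, and we determine the largest class of continuous functions for which positive multipliers are generic.

* For countably d.c. data and almost every perturbation, positive multipliers exist at almost every local Pareto value, and strict complementarity holds (Theorem 4.1). At points of directional differentiability one multiplier vector serves for all convex subcones and all bounded sup-representations (Corollary 4.2).
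* For d.c. objectives on a compact set, the part of the front with trade-offs above $L$ has expected area $O(1/L)$, and this order is sharp. The multipliers have a bounded expected density (Theorem 4.4).
* No continuous function can be added to the class, if additional variables are allowed (Theorem 5.2 and Corollary 5.3).

These are almost-everywhere statements, and they do not decide what happens at a prescribed point. Equality constraints are included in the set constraint and receive no separate multipliers.

Section 2 fixes notation. Section 3 proves a volume inequality, which takes the place of a theorem of the alternative. Section 4 derives the Kuhn-Tucker conditions, and Section 5 proves the converse.

## 2. Preliminaries

Let $f:\mathbb R^n\to\mathbb R^p$ and $g:\mathbb R^n\to\mathbb R^q$ be continuous, with $p\ge1$ and $q\ge0$, and let $C\subset\mathbb R^n$ be nonempty and closed. For $A=(a_1,\dots,a_p)\in(\mathbb R^n)^p$ put $F_k=f_k+\langle a_k,\cdot\rangle$. For $u\in\mathbb R^q$ consider
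$$\min F(x)\quad\text{s.t.}\quad g_j(x)\le u_j\ \ (j\in J=\{1,\dots,q\}),\quad x\in C. \tag{VP}$$
Its feasible set is $M$, and $J(\bar x)=\{j:g_j(\bar x)=u_j\}$.

A point $\bar x\in M$ is a *Pareto minimum* if no $x\in M$ satisfies $F(x)\le F(\bar x)$ and $F(x)\ne F(\bar x)$. It is a *weak Pareto minimum* if no $x\in M$ satisfies $F_k(x)<F_k(\bar x)$ for all $k$.

**Definition 2.1.** A number $L\ge1$ is a *trade-off bound* at $\bar x\in M$ if
$$\max_k\,(F_k(\bar x)-F_k(x))\le L\max_k\,(F_k(x)-F_k(\bar x))\qquad(x\in M).$$
The point is *properly efficient* if it has a trade-off bound.

This is Geoffrion's notion, and it implies Pareto minimality. The local notions are obtained by intersecting $M$ with a neighborhood of $\bar x$.

**Definition 2.2.** A function is *d.c.* if it is the difference of two finite convex functions on $\mathbb R^n$. A continuous function is *countably d.c. on $Z$* if $Z$ is covered by countably many sets, on each of which it agrees with a d.c. function. We omit $Z$ when $Z=\mathbb R^n$.

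By continuity the pieces can be taken compact, and then the convex functions can be taken globally Lipschitz. The countably d.c. functions form a vector space. It contains the convex, lower-$C^2$ and locally $C^{1,1}$ functions, and every continuous selection from countably many of its members. By $C^2$ stratification it contains all continuous semialgebraic functions.

The tangent cone $T(C;\bar x)$ consists of the $v$ such that $\bar x+t_iv_i\in C$ for some $t_i\downarrow0$ and $v_i\to v$. Requiring $v_i=v$ gives the radial cone $Z(C;\bar x)$. The polar of a cone $K$ is $K^*=\{\xi:\langle\xi,v\rangle\le0\ \forall v\in K\}$. A function $\varphi$ is *Dini differentiable* at $\bar x$ if
$$D\varphi(\bar x;v)=\lim_{t\downarrow0}\frac{\varphi(\bar x+tv)-\varphi(\bar x)}t$$
exists and is finite for all $v$. It is *Hadamard differentiable* if the limit persists when $v$ in the quotient is replaced by $v'\to v$.

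We write $|S|$ for Lebesgue measure, $\mathcal H^{p-1}$ for Hausdorff measure, and $\Omega_r=\{a:\operatorname{dist}(a,\Omega)\le r\}$. Put
$$e=(1,\dots,1)\in\mathbb R^p,\qquad \pi(y)=(y_k-y_p)_{k<p}.$$
For $t\in\mathbb R^{p-1}$ we set $t_p=0$. The space $\mathbb R^0$ is a point of measure one.

We use three standard facts.

**(F1)** If $\varphi$ is continuous on a nonempty compact set $X$, then $\varphi+\langle a,\cdot\rangle$ has a unique minimizer on $X$ for almost every $a$. Indeed, each minimizer is a supergradient of the concave optimal value. The set of these $a$ is Borel, and the minimizer is continuous on it.

**(F2)** A real function on an open subset of $\mathbb R^m$ that is nonincreasing in each variable is Fréchet differentiable almost everywhere [4].

**(F3)** Projections of Borel sets are Lebesgue measurable.

## 3. The distribution of multipliers

The following lemma is a localized form of the fact that adding a convex function increases the Monge-Ampère measure; see [10]. Absorbing a change of the objective into a random linear term is also the device of Kalai and Vempala [17] for linear costs.

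**Lemma 3.1.** *Let $\varphi$ be continuous on a nonempty compact set $X\subset\mathbb R^n$, let $\psi:\mathbb R^n\to\mathbb R$ be convex, and let $S,S'\subset\mathbb R^n$ be measurable. Suppose that $a-\zeta\in S'$ whenever $a\in S$, $x$ is the only minimizer of $\varphi+\langle a,\cdot\rangle$ on $X$, and $\zeta\in\partial\psi(x)$. Then $|S|\le|S'|$.*

*Proof.* By (F1) and inner regularity, we may assume that $S$ is compact and that each $a\in S$ has a unique minimizer $x(a)$. Then
$$S''=\{a-\zeta:a\in S,\ \zeta\in\partial\psi(x(a))\}$$
is a compact subset of $S'$.

Take finite sets $X_1\subset X_2\subset\cdots$ with union dense in $X$, and choose $\zeta_x\in\partial\psi(x)$ for each $x$. Let $S_{i,x}$ be the set of $a\in S$ for which $x$ is the only minimizer of $\varphi+\langle a,\cdot\rangle$ on $X_i$. For fixed $i$ these sets partition $S$ up to finitely many hyperplanes.

The function $\psi-\langle\zeta_x,\cdot\rangle$ is minimal at $x$. So for $a\in S_{i,x}$, the point $x$ is the only minimizer of $\varphi+\psi+\langle a-\zeta_x,\cdot\rangle$ on $X_i$. Hence the translates $S_{i,x}-\zeta_x$, $x\in X_i$, are disjoint, and their union $W_i$ has measure $|S|$.

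Consider points $a_i-\zeta_{x_i}\in W_i$, with $a_i\in S_{i,x_i}$, for infinitely many $i$. Along a subsequence, $a_i\to a\in S$, $x_i\to x$ and $\zeta_{x_i}\to\zeta\in\partial\psi(x)$. By density $x=x(a)$, so $a-\zeta\in S''$. Thus every open set containing $S''$ contains $W_i$ for large $i$, and $|S''|\ge|S|$. □

Keep $X$ and $\varphi$, and let $G:X\to\mathbb R^m$ be continuous, with $m\ge1$.

**Definition 3.2.** The set $\Lambda(a,t)$ consists of the $\lambda\in\mathbb R^m$ for which some $x\in X$ with $G(x)=t$ satisfies
$$\varphi(y)+\langle a,y\rangle+\langle\lambda,G(y)-t\rangle\ge\varphi(x)+\langle a,x\rangle-o(\|G(y)-t\|)\qquad(y\in X). \tag{3.1}$$
This means that for each $\varepsilon>0$ there is $\delta>0$ such that the inequality holds with error $\varepsilon\|G(y)-t\|$ whenever $\|G(y)-t\|<\delta$.

Such an $x$ minimizes $\varphi+\langle a,\cdot\rangle$ on $G^{-1}(t)$, and any other minimizer serves equally well. The minimum value $V_a(t)\in(-\infty,\infty]$ is lower semicontinuous in $(a,t)$. For fixed $\varepsilon,\delta$, condition (3.1) is closed in $(a,t,\lambda,V_a(t))$. So $\Lambda$ has a Borel graph, also when $G$ depends continuously on a further parameter. By (F3), the sets measured below are measurable.

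**Theorem 3.3.** *Suppose that $G_i=\varphi_i-\psi_i$ on $X$, where $\varphi_i,\psi_i$ are convex and $\ell$-Lipschitz on $\mathbb R^n$. Let $\Omega\subset\mathbb R^n$ and $T,B\subset\mathbb R^m$ be bounded Borel sets, let $\eta>0$, and put $r=2m\eta\ell$. Then*
$$\big|\{(a,t)\in\Omega\times T:\Lambda(a,t)\cap B\ne\emptyset\}\big|\le(2\eta)^{-m}\,|\Omega_r|\,|T|\,|B|. \tag{3.2}$$
*In particular, a given null set is disjoint from $\Lambda(a,t)$ for almost every $(a,t)$.*

*Proof.* Put $\chi=\eta\sum_i(\varphi_i+\psi_i)$, and define $\Lambda'$ and $V'_a$ with $\varphi+\chi$ in place of $\varphi$. For $\theta\in[-\eta,\eta]^m$ the function
$$\chi_\theta=\sum_i\big((\eta+\theta_i)\varphi_i+(\eta-\theta_i)\psi_i\big)$$
is convex and $r$-Lipschitz, and equals $\chi+\langle\theta,G\rangle$ on $X$.

Let $\lambda$ and $x$ satisfy (3.1), and let $\zeta\in\partial\chi_\theta(x)$. Then
$$\chi(y)-\langle\zeta,y\rangle+\langle\theta,G(y)-t\rangle\ge\chi(x)-\langle\zeta,x\rangle\qquad(y\in X).$$
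Adding this to (3.1) gives $\lambda+\theta\in\Lambda'(a-\zeta,t)$. Lemma 3.1, applied on $G^{-1}(t)$ when this set is nonempty, yields
$$\big|\{a\in\Omega:\Lambda(a,t)\cap B\ne\emptyset\}\big|\le\big|\{a\in\Omega_r:\theta\in\Lambda'(a,t)-B\}\big|. \tag{3.3}$$

We claim that, for each $a$, the set $\Lambda'(a,t)$ has at most one element for almost every $t$. If it contains two vectors, choose an index $i$ and a rational $\rho$ strictly between their $i$-th coordinates. Then $t$ is a strict local minimizer of $t'\mapsto V'_a(t')+\rho t'_i$ on the line through $t$ parallel to the $i$-th axis. A function on a line has at most countably many strict local minimizers, so Fubini's theorem proves the claim.

Hence $|\Lambda'(a,t)-B|\le|B|$ for almost every $(a,t)$. Integrating (3.3) over $(t,\theta)\in T\times[-\eta,\eta]^m$ gives (3.2). □

## 4. Kuhn-Tucker necessary conditions at almost every value

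**Theorem 4.1.** *Let $C$ be closed, let $f,g$ be continuous, and let all $f_k-f_p$ and all $g_j$ be countably d.c. For almost every $(A,u)$ there is a set $N\subset\mathbb R^p$ with $\mathcal H^{p-1}(N)=0$ such that every local weak Pareto minimum $\bar x$ of* (VP) *with $F(\bar x)\notin N$ has the following properties.*

*a) There are $\lambda_k>0$ $(k=1,\dots,p)$ and $\mu_j>0$ $(j\in J(\bar x))$ such that*
$$\sum_k\lambda_k(F_k(x)-F_k(\bar x))+\sum_{j\in J(\bar x)}\mu_j(g_j(x)-u_j)\ge-o\Big(\|F(x)-F(\bar x)\|+\sum_{j\in J(\bar x)}|g_j(x)-u_j|\Big) \tag{4.1}$$
*as $x\to\bar x$ in $C$.*

*b) The point $\bar x$ is locally properly efficient.*

*Proof.* Each local weak Pareto minimum is a weak Pareto minimum on $M\cap Q$, for some closed ball $Q$ with rational center and radius that contains it in its interior. It suffices to construct $N$ for one such ball. Put $X=C\cap Q$.

*Step 1: the value function.* Following the scalarization of Pascoletti and Serafini [21], define
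$$w_A(t,u)=\min\{\max_k\,(F_k(x)-t_k):x\in X,\ g(x)\le u\}. \tag{4.2}$$
This function is lower semicontinuous in $(A,t,u)$ and nonincreasing in each coordinate of $(t,u)$. It is finite exactly when $u\in\Gamma=g(X)+\mathbb R^q_+$, and it is then Lipschitz in $t$.

The boundary of $\Gamma$ is null, since each line parallel to $(1,\dots,1)$ meets it at most once. Let $E_0$ be the set of $(A,t,u)$, with $u\in\Gamma$, at which $w_A$ is not Fréchet differentiable. It is Borel, because by monotonicity differentiability can be tested on rational increments. By (F2) it is null.

*Step 2: excluding zero multipliers.* Cover $X$ by countably many compact subsets $Y$, on each of which all $f_k-f_p$ and $g_j$ agree with d.c. functions. For each $Y$, each $J'\subset J$ and all rationals $\rho_j$ $(j\notin J')$, put
$$Y'=\{x\in Y:g_j(x)\le\rho_j\ (j\notin J')\},\qquad\varphi=f_p,\qquad G=(\pi F,(g_j)_{j\in J'}).$$
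Use $a=a_p$ and $b_k=a_k-a_p$ as coordinates for $A$. Then $G$ depends on $b$ but not on $a$.

Let $B$ be the null set of vectors $((\lambda_k)_{k<p},(\mu_j)_{j\in J'})$ that have a zero coordinate or satisfy $\sum_{k<p}\lambda_k=1$. Apply Theorem 3.3 on $Y'$ for each $b$. It shows that the triples $(A,t,u)$ with
$$\Lambda(a,(t,u_{J'}))\cap B\ne\emptyset$$
form a null set. If $Y'$ is empty or $G$ has no components, there is nothing to exclude.

Let $E$ be the union of $E_0$ and these countably many null sets. For almost every $(A,u)$ the section $E_{A,u}\subset\mathbb R^{p-1}$ is null. Fix such a pair. We may assume $u\in\Gamma$, since otherwise $M\cap Q=\emptyset$. The set
$$N=\{(t,0)+w_A(t,u)e:t\in E_{A,u}\}$$
is a Lipschitz image of that section, so $\mathcal H^{p-1}(N)=0$.

*Step 3: proof of a).* Let $\bar x\in\operatorname{int}Q$ be a weak Pareto minimum on $M\cap Q$ with $F(\bar x)\notin N$, and put $t=\pi F(\bar x)$. Weak minimality gives $w_A(t,u)=F_p(\bar x)$. Thus $F(\bar x)=(t,0)+w_A(t,u)e$, and $(A,t,u)\notin E$. Define
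$$(\lambda_1,\dots,\lambda_{p-1},\mu)=-\nabla w_A(t,u),\qquad\lambda_p=1-\sum_{k<p}\lambda_k.$$
The first vector is nonnegative by monotonicity. Also $\lambda_p\ge0$, because raising $t_1,\dots,t_{p-1}$ by $\tau>0$ lowers $w_A$ by at most $\tau$.

Take $J'=J(\bar x)$, and let $x\in X$ satisfy $g_j(x)\le u_j$ for $j\notin J'$. Let $u(x)$ be obtained from $u$ by replacing $u_j$ with $g_j(x)$ for $j\in J'$. Then $F_p(x)\ge w_A(\pi F(x),u(x))$. Expanding the right side at $(t,u)$ gives
$$F_p(x)+\big\langle((\lambda_k)_{k<p},\mu_{J'}),\,G(x)-G(\bar x)\big\rangle\ge F_p(\bar x)-o(\|G(x)-G(\bar x)\|). \tag{4.3}$$
This applies to all $x\in C$ near $\bar x$, and so it implies (4.1).

Now choose $Y\ni\bar x$ and rationals with $g_j(\bar x)<\rho_j<u_j$ for $j\notin J'$. Then (4.3) applies to all $x\in Y'$. So $((\lambda_k)_{k<p},\mu_{J'})$ belongs to $\Lambda(a,(t,u_{J'}))$, and therefore not to $B$. All the multipliers in (4.1) are thus positive.

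*Step 4: proof of b).* For $x\in M\cap Q$ put $\Delta=F(x)-F(\bar x)$, $\Delta_+=\max_k\Delta_k\ge0$ and $\Delta_-=\max_k(-\Delta_k)$. From $F_p(x)\ge w_A(\pi F(x),u)$ we get $\langle\lambda,\Delta\rangle\ge-o(\|\Delta\|)$. Let $\sigma=\min_k\lambda_k$. If $x$ is near $\bar x$ and $\Delta_->0$, then
$$-\tfrac\sigma2(\Delta_++\Delta_-)\le\langle\lambda,\Delta\rangle\le\Delta_+-\sigma\Delta_-.$$
So $1+2/\sigma$ is a local trade-off bound. □

For directionally differentiable data we obtain the form of the rule considered in [20].

**Corollary 4.2.** *Let $\bar x,\lambda,\mu$ be as in Theorem 4.1, and let $f_k$ and $g_j$ $(j\in J(\bar x))$ be Hadamard (resp. Dini) differentiable at $\bar x$. Then*
$$\sum_k\lambda_kDF_k(\bar x;v)+\sum_{j\in J(\bar x)}\mu_jDg_j(\bar x;v)\ge0 \tag{4.4}$$
*for all $v\in T(C;\bar x)$ (resp. $Z(C;\bar x)$). Moreover, let $K$ be any nonempty closed convex subcone of that cone. Let $P_k,Q_j$ be any nonempty bounded sets whose support functions majorize $Df_k(\bar x;\cdot)$ and $Dg_j(\bar x;\cdot)$. Then, with the same multipliers,*
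$$0\in\operatorname{cl\,co}\Big(\sum_k\lambda_k(P_k+a_k)+\sum_{j\in J(\bar x)}\mu_jQ_j\Big)+K^*. \tag{4.5}$$

*Proof.* Insert $x=\bar x+t_iv_i$ in (4.1), divide by $t_i$ and pass to the limit. This gives (4.4). The set in (4.5) is closed and convex, since its first summand is compact. If it missed the origin, its support function would be negative at some $v$. Then $v\in K^{**}=K$, and (4.4) would fail. □

In particular, (4.5) holds for every choice of bounded sets from the inf-sup representations of [15, 20]. These include the representations of quasidifferentiable functions [6] and upper exhausters [5].

**Remark 4.3.** a) For $p=1$ the set $N$ is empty and the objective is any continuous function. So for almost every $(a_1,u)$, *every* local minimizer has strictly complementary multipliers.

b) If the front is $\mathcal H^{p-1}$-null, one should apply Theorem 4.1 to subfamilies of the objectives. This gives the following statement, whatever the size of the front. For almost every $(A,u)$ and almost every $r\in\mathbb R^p$, every local minimizer of $\max_k(F_k-r_k)$ on $M$ satisfies a) for the subfamily attaining the maximum. Indeed, it is a local weak Pareto minimum for that subfamily, and the corresponding set $N+\mathbb R(1,\dots,1)$ is Lebesgue null.

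For d.c. objectives the theorem has a quantitative form. It is in the spirit of the smoothed analysis of the number of Pareto minima of discrete problems [3]. Below, $w_A(t)$ is given by (4.2) with $X=C$ and $q=0$. Thus $-\nabla w_A(\pi y)$ lists the first $p-1$ normalized multipliers at the value $y$.

**Theorem 4.4.** *Let $p\ge2$, $q=0$, and let $C$ be compact. Suppose that $f_k-f_p=\varphi_k-\varphi_p$ on $C$, where the $\varphi_k$ are convex and $\ell$-Lipschitz on $\mathbb R^n$. (For d.c. objectives this holds with some $\ell$.) Let $a_1,\dots,a_p$ be independent and uniform in the ball $\|a\|\le R$, and put $\kappa=2+\ell/R$. Let $T,B\subset\mathbb R^{p-1}$ be bounded Borel sets, and let $W_A$ be the set of values $y$ of weak Pareto minima with $\pi y\in T$. Then, for $L\ge1$,*
$$\mathbb E\,\mathcal H^{p-1}\{y\in W_A:L\text{ is not a trade-off bound at }y\}\le\frac{2np^2\kappa}{L+1}\,|T|, \tag{4.6}$$
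$$\mathbb E\,\mathcal H^{p-1}\{y\in W_A:-\nabla w_A(\pi y)\in B\}\le3(np^2\kappa)^{p-1}\,|T|\,|B|. \tag{4.7}$$

*Proof.* The Lipschitz map $t\mapsto(t,0)+w_A(t)e$ has Jacobian $\|\lambda\|\le1$ almost everywhere, with $\lambda$ as in Step 3 above. By the area formula, it suffices to bound the expected Lebesgue measure of the images of the two sets under $\pi$.

Use the coordinates $(a,b)$, with $b_p=0$, and put $\Omega^b=\{a:\|a+b_k\|\le R\ \forall k\}$. Then
$$\int|(\Omega^b)_r|\,db\le(1+r/R)^{np}\int|\Omega^b|\,db. \tag{4.8}$$
If $\Omega^b\ne\emptyset$, the functions $\varphi_k+\langle b_k,\cdot\rangle$ are $R\kappa$-Lipschitz.

By (4.3), if $y\in W_A$ and $w_A$ is differentiable at $t=\pi y$, then $-\nabla w_A(t)\in\Lambda(a,t)$ for $\varphi=f_p$ and $G=\pi F$. Apply Theorem 3.3 with $2\eta=1/(np(p-1)\kappa)$, so that $r=R/(np)$. Integrating in $b$ and using (4.8) gives (4.7).

For (4.6), fix $t$ and $b$, and put $\theta=1/(L+1)$ and $h_k=\varphi_k+\langle b_k,\cdot\rangle-t_k$. The functions
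$$\psi_1=\max_kh_k+\max_i\sum_{k\ne i}h_k,\qquad\psi_2=\sum_kh_k$$
are convex and $pR\kappa$-Lipschitz. Their difference is $\max_kh_k-\min_kh_k\ge0$. On $C$ it vanishes exactly on $E=\{x\in C:\pi F(x)=t\}$. Define
$$\varphi=f_p-\varphi_p+\max_kh_k,\qquad\tilde\varphi=\varphi-\theta(\psi_1-\psi_2).$$
On $C$ we have
$$\varphi+\langle a,\cdot\rangle=\max_k(F_k-t_k),\qquad\tilde\varphi+\langle a,\cdot\rangle=(1-\theta)\max_k(F_k-t_k)+\theta\min_k(F_k-t_k).$$
A point of $E$ minimizes the first function exactly when it is a weak Pareto minimum. It minimizes the second exactly when it has trade-off bound $L$.

Discard the null set of $a$ for which either minimizer is not unique. Let $S_1$ be the set of $a\in\Omega^b$ for which the first minimizer is in $E$. Let $S_2$ be the set of $a\in\Omega^b$ for which the second is not in $E$. If the second minimizer is in $E$, it equals the first. Hence $|S_1\cup S_2|=|\Omega^b|$. Also, $E$ can contain a weak Pareto minimum without trade-off bound $L$ only if $a\in S_1\cap S_2$.

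Let $H=\varphi+\theta\psi_2=\tilde\varphi+\theta\psi_1$ and $r=\theta pR\kappa$. Let $S_1'$ (resp. $S_2'$) be the set of $a\in(\Omega^b)_r$ for which $H+\langle a,\cdot\rangle$ has a unique minimizer on $C$, lying in $E$ (resp. outside $E$). Lemma 3.1, applied to $(\varphi,\theta\psi_2)$ and to $(\tilde\varphi,\theta\psi_1)$, gives $|S_i|\le|S_i'|$. Since $S_1'$ and $S_2'$ are disjoint,
$$|S_1\cap S_2|\le|(\Omega^b)_r|-|\Omega^b|.$$
By (4.8), for each $t$ the event in question has probability at most $(1+\theta p\kappa)^{np}-1$. This is at most $2np^2\kappa\theta$ whenever the latter number is below one. Integration over $T$ gives (4.6). □

**Remark 4.5.** The order $1/L$ cannot be improved. Let $C$ be the unit disc in $\mathbb R^2$, let $f(x)=x$ and let $R\le1/4$. Then $F(C)$ is an ellipse of uniformly bounded curvature. The part of its front where the normal satisfies $\lambda_1>L\lambda_2$ has length at least a constant times $1/L$, and $L$ is not a trade-off bound there.

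## 5. Necessity of the countably d.c. condition

We first show that, when $d$ is not countably d.c., the minimizer of a suitable function $c+\lambda d+\langle\xi,\cdot\rangle$ nearly determines $\lambda$. This is suggested by Gigli's theorem [12] on optimal maps from measures that vanish on d.c. hypersurfaces. The proof uses the construction of cells of prescribed mass from [2], and ends with an argument of the kind used by Zajíček [25] for singular sets of convex functions.

**Lemma 5.1.** *Let $d:\mathbb R^m\to\mathbb R$ be continuous and not countably d.c. on a compact set $Z$. Let $P$ be an absolutely continuous probability measure on the cylinder $\{(\xi,\lambda):\|\xi\|\le1,\ |\lambda|\le1\}$, and let $\delta,\varepsilon>0$. Then there are a finite set $Y\subset Z$ and functions $c,\hat\lambda:Y\to\mathbb R$, with $0\le c\le\operatorname{diam}Z+\operatorname{osc}_Zd$, such that, with probability greater than $1-\varepsilon$, the function*
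$$z\mapsto c(z)+\lambda d(z)+\langle\xi,z\rangle \tag{5.1}$$
*has a unique minimizer $z$ on $Y$, and $|\lambda-\hat\lambda(z)|\le\delta$.*

*Proof.* Suppose not, and fix an integer $N\ge2/\delta$. Given $Y$ and $c$, call the set of $(\xi,\lambda)$ in the cylinder for which $z$ minimizes (5.1) the *cell* of $z$. The cells are convex and overlap in null sets.

Let $Y\subset Z$ be finite, and let $\nu$ be a strictly positive probability vector on $Y$. The concave function
$$c\mapsto\int\min_{z\in Y}\big(c(z)+\lambda d(z)+\langle\xi,z\rangle\big)\,dP-\sum_z\nu_zc(z)$$
is unchanged when a constant is added to $c$, and it tends to $-\infty$ as $\max c-\min c\to\infty$. So it has a maximizer with $\min c=0$. Differentiating shows that the cell of each $z$ then has probability $\nu_z$. In particular all cells are nonempty, which gives the stated bound on $c$.

Call $z$ *long* if its cell meets two consecutive hyperplanes $\lambda=i/N$ and $\lambda=(i+1)/N$. On any other cell $\lambda$ varies by at most $\delta$. Since the conclusion fails, the long points have $\nu$-mass at least $\varepsilon$. For $-N\le i\le N$ put
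$$\varphi_i(x)=\max_{\|\xi\|\le1}\ \min_{z\in Y}\big(c(z)+\tfrac iNd(z)+\langle\xi,z-x\rangle\big).$$
This function is convex and $1$-Lipschitz. It equals $c+\frac iNd$ at each point whose cell meets $\lambda=i/N$. So, for some $i$, the identity $d=N\varphi_{i+1}-N\varphi_i$ holds on a set of $\nu$-mass at least $\varepsilon'=\varepsilon/(2N)$.

Let $\mathcal D$ be the set of pairs $(\varphi,\psi)$ of convex $N$-Lipschitz functions on $\mathbb R^m$ such that $\psi(0)=0$ and $\varphi-\psi=d$ somewhere on $Z$. It is compact and metrizable under locally uniform convergence. Let $\mathcal D_z$ be the closed subset where $\varphi(z)-\psi(z)=d(z)$.

We have shown that some element of $\mathcal D$ belongs to $\mathcal D_z$ for a set of $z$ of $\nu$-mass at least $\varepsilon'$. As $Y$ has finitely many subsets, this extends to all probability vectors $\nu$. The minimax theorem for matrix games gives a probability measure $\Pi$ on $\mathcal D$ with $\Pi(\mathcal D_z)\ge\varepsilon'$ for all $z\in Y$. Each of these conditions is weakly closed. By compactness, one measure $\Pi$ satisfies them for all $z\in Z$.

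For rational $\rho\in(0,1)$ define
$$H(x,y)=\int\max\{\varphi(x),\psi(x)+y\}\,d\Pi,\qquad H_\rho(x)=\inf_{y\in\mathbb R}\,(H(x,y)-\rho y).$$
Both functions are convex. The function $H_\rho$ is finite, because $\max\{\varphi,\psi+y\}-\rho y\ge(1-\rho)\varphi+\rho\psi$.

For $z\in Z$, the one-sided derivatives of $H(z,\cdot)$ at $d(z)$ lie in $[0,1]$ and differ by $\Pi(\mathcal D_z)>0$. Choose rationals $\rho<\rho'$ strictly between them. The infima defining $H_\rho(z)$ and $H_{\rho'}(z)$ are both attained at $y=d(z)$. Therefore
$$d(z)=\frac{H_\rho(z)-H_{\rho'}(z)}{\rho'-\rho}.$$
So $d$ is countably d.c. on $Z$, a contradiction. □

We now combine the lemma with a Venetian blind construction, a method familiar from the study of projections [9]. At each stage the lemma reads off the current multiplier, and short segments are tilted so as to roughly halve it.

**Theorem 5.2.** *Let $d:\mathbb R^m\to\mathbb R$ be continuous and not countably d.c. Let $p\ge2$, $q=0$ and $n=m+p$. Put $f_2(x)=d(x_1,\dots,x_m)$ and $f_k=0$ for $k\ne2$. Then there are a closed set $C\subset\mathbb R^n$, compact if $p=2$, and a set of $A$ of positive measure with the following property. For each such $A$, there is a set of Pareto minima whose values have positive $\mathcal H^{p-1}$ measure, none of which is locally properly efficient or satisfies* (4.1) *with positive multipliers. If $d$ is $C^1$, then* (4.4) *on $T(C;\bar x)$ also fails at these points for all positive multipliers.*

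*Proof.* Until Step 6 let $p=2$, and write $x=(z,s,y)\in\mathbb R^m\times\mathbb R\times\mathbb R$.

*Step 1: the parameters.* Let $U$ be the set of $A$ for which
$$F_1=\langle\xi_1,z\rangle+\alpha_1s+\gamma_1y,\qquad F_2=d(z)+\langle\xi_2,z\rangle+\alpha_2s+\gamma_2y,$$
where $\|\xi_1\|,\|\xi_2\|,|\alpha_1|,|\gamma_1-1|,|\alpha_2-1|,|\gamma_2|<0.01$. Put $D=\gamma_1\alpha_2-\gamma_2\alpha_1$ and $\sigma^*=-\alpha_1/\gamma_1$. Then $0.9\le\gamma_1/D\le1.1$ and $|\sigma^*|<0.02$.

For $|\sigma|\le0.1$ put
$$\lambda_1=\frac{\alpha_2+\sigma\gamma_2}D,\qquad\lambda_2=\frac{\gamma_1}D(\sigma^*-\sigma),\qquad\xi=\lambda_1\xi_1+\lambda_2\xi_2.$$
Then $0.9\le\lambda_1\le1.1$, $|\lambda_2|\le0.2$, $\|\xi\|\le1$, and
$$\lambda_1F_1+\lambda_2F_2=y-\sigma s+\lambda_2d(z)+\langle\xi,z\rangle. \tag{5.2}$$
We have $\partial\lambda_2/\partial\alpha_1=-\gamma_1\lambda_1/D\ne0$, $\partial\lambda_2/\partial\xi_1=0$ and $\partial\xi/\partial\xi_1=\lambda_1\mathrm{Id}$. So $A\mapsto(\xi,\lambda_2)$ is a submersion. It carries the uniform distribution on $U$ to an absolutely continuous measure $P_\sigma$.

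Let $Z$ be the complement of the union of all open sets on which $d$ is countably d.c. By Lindelöf's theorem $d$ is countably d.c. on that union. Hence $Z$ is nonempty, and $d$ is not countably d.c. on the intersection of $Z$ with any ball centered in $Z$.

*Step 2: the set $C$.* Put $\delta_k=0.08\,(0.4)^k$ and $\theta_k=0.12\,(0.6)^k$, so that $\sum_{k\ge1}\theta_k=0.18$. We build a finitely branching tree. A node of depth $k$ carries a point $z_k\in Z$ and a slope $\sigma_k$. The root carries any $z_0\in Z$ and $\sigma_0=-0.1$. Set $\ell_0=\varepsilon_1=1$.

At stage $k\ge1$, treat each node $(z_{k-1},\sigma_{k-1})$ of depth $k-1$ as follows. Intersect $Z$ with a closed ball about $z_{k-1}$, so small that its diameter plus the oscillation of $d$ on it is at most $\varepsilon_k$. Apply Lemma 5.1 to this set, with $P=P_{\sigma_{k-1}}$ and $\delta=\delta_{k-1}/10$. The children of the node are the points $z_k\in Y$. A child carries the number $c_k=c(z_k)\in[0,\varepsilon_k]$. Its slope is defined by letting $\sigma_k-\sigma_{k-1}$ be the point of $[0,\theta_k]$ nearest to $\hat\lambda(z_k)/2$. All slopes stay in $[-0.1,0.1]$.

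There are finitely many nodes of depth $k-1$. So, taking $\varepsilon$ in the lemma small enough, we find $\beta_k>0$ and a Borel set $U_k\subset U$ with $|U\setminus U_k|\le3^{-k}|U|$ and the following property. For $A\in U_k$, at every node of depth $k-1$, one child minimizes (5.1) with a margin of at least $\beta_k$ over the others, and for that child
$$|\lambda_2-\hat\lambda(z_k)|\le\delta_{k-1}/10. \tag{5.3}$$
Choose $0<\ell_k\le\min\{\varepsilon_k,\beta_k\}$ with $\ell_{k-1}/\ell_k$ an integer, and put
$$\varepsilon_{k+1}=\delta_k\theta_k\ell_k/100.$$
This completes stage $k$. Note that $\varepsilon_{k+1}\le\varepsilon_k/2$.

Write $\{\cdot\}$ for the fractional part, and call the sets $[i\ell_k,(i+1)\ell_k)$ the *$k$-intervals*. Along an infinite branch $\iota$ define
$$y_{\iota,k}(s)=\sigma_0s+\sum_{j=1}^k\big(c_j+(\sigma_j-\sigma_{j-1})\,\ell_j\{s/\ell_j\}\big).$$
This function has slope $\sigma_k$ on each $k$-interval, and all its jumps are downward. Let $z_\iota=\lim z_k$ and $y_\iota=\lim y_{\iota,k}$, and put
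$$S=\big\{s\in[0,1):\{s/\ell_k\}\le1-\theta_k\ \ \forall k\ge1\big\},\qquad x(\iota,s)=(z_\iota,s,y_\iota(s)).$$
Let $C$ be the set of all $x(\iota,s)$ with $s\in S$. The set $S$ and the space of branches are compact, the fractional parts are continuous on $S$, and the limits are uniform. So $C$ is compact.

For $x=x(\iota,s)$ put $x^k=(z_k,s,y_{\iota,k}(s))$. Summing the tails gives $\|z_\iota-z_k\|+|d(z_\iota)-d(z_k)|\le2\varepsilon_{k+1}$ and
$$0\le y_\iota-y_{\iota,k}\le4\varepsilon_{k+1},\qquad|F_i(x)-F_i(x^k)|\le7\varepsilon_{k+1}\quad(i=1,2). \tag{5.4}$$

*Step 3: the selected branch.* The set $U_\infty=\bigcap_kU_k$ has measure at least $|U|/2$. Fix $A\in U_\infty$, and let $\iota$ be the branch that always follows the minimizing child. Along it,
$$\delta_k\le\sigma^*-\sigma_k\le\theta_k. \tag{5.5}$$
This holds for $k=0$. If it holds for $k-1$, then (5.3) shows that $\hat\lambda(z_k)/2$ lies between $0.4(\sigma^*-\sigma_{k-1})$ and $0.6(\sigma^*-\sigma_{k-1})$. So this number lies in $[0,\theta_k]$ and equals $\sigma_k-\sigma_{k-1}$, which gives (5.5) for $k$.

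*Step 4: every $x=x(\iota,s)$, $s\in S$, is a Pareto minimum.* Let $x'=x(\iota',s')$ with $(\iota',s')\ne(\iota,s)$. Let $k\ge1$ be the first index at which either the branches differ or $s,s'$ lie in different $k$-intervals. We show that some objective is larger at $x'$ than at $x$.

Suppose first that the branches differ at depth $k$. Use the weights in (5.2) for $\sigma=\sigma_{k-1}$. Both are positive by (5.5). Since $s,s'$ lie in one $(k-1)$-interval,
$$y_{\iota,k-1}(s)-\sigma_{k-1}s=y_{\iota',k-1}(s')-\sigma_{k-1}s'.$$
By (5.2), the margin $\beta_k$ and (5.4),
$$\langle\lambda,F(x')-F(x)\rangle\ge\beta_k-\theta_k\ell_k-28\varepsilon_{k+1}>0.$$

Suppose next that the branches agree up to depth $k$. Then $s,s'$ lie in different $k$-intervals, so $\tau=|s-s'|\ge\theta_k\ell_k$ and $14\varepsilon_{k+1}\le0.14\,\delta_k\tau$.

If $s'<s$, the downward jumps give $y_{\iota,k}(s)-y_{\iota,k}(s')\le\sigma_k\tau$. Since $F_1=\gamma_1(y-\sigma^*s)+\langle\xi_1,z\rangle$,
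$$F_1(x')-F_1(x)\ge\gamma_1(\sigma^*-\sigma_k)\tau-0.14\,\delta_k\tau>0.$$

If $s'>s$, we use $|y_{\iota,k}(s')-y_{\iota,k}(s)|\le|\sigma_{k-1}|\tau+\theta_k\ell_k\le2\tau$. It gives
$$F_2(x')-F_2(x)\ge0.99\,\tau-0.02\,\tau-0.14\,\delta_k\tau\ge0.9\,\tau. \tag{5.6}$$

*Step 5: failure of positivity.* Let
$$S^\circ=\big\{s\in S:\{s/\ell_k\}\ge\theta_k\ \ \forall k\ge1\big\}.$$
Then $|S^\circ|\ge1-2(0.18)>0$. By (5.6) with $\iota'=\iota$, the number $s$ is a Lipschitz function of $F_2(x(\iota,s))$. So the numbers $F_2(x(\iota,s))$, $s\in S^\circ$, form a set of positive measure, and the corresponding Pareto values have positive length.

Fix $s\in S^\circ$ and put $\bar x=x(\iota,s)$. Let $s_k$ be the left endpoint of the $k$-interval containing $s$. Then $s_k\in S$, because $\{s_k/\ell_j\}$ is zero for $j\ge k$ and is at most $\{s/\ell_j\}$ for $j<k$. Also $\tau_k=s-s_k\in[\theta_k\ell_k,\ell_k]$, so $\varepsilon_{k+1}/\tau_k\to0$. By (5.4) and (5.5),
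$$\frac{x(\iota,s_k)-\bar x}{\tau_k}\to v=(0,-1,-\sigma^*).$$
All these points lie in the plane $z=z_\iota$, on which $F$ is affine. Hence
$$\frac{F(x(\iota,s_k))-F(\bar x)}{\tau_k}\to(0,-D/\gamma_1). \tag{5.7}$$
This excludes a local trade-off bound, and it excludes (4.1) with $\lambda_2>0$. If $d$ is $C^1$, the direction $v\in T(C;\bar x)$ violates (4.4) whenever $\lambda_2>0$.

*Step 6: more objectives.* For $p>2$ use the set $C\times\mathbb R^{p-2}$. Let $F_3,\dots,F_p$ be any linear forms such that $(z,s,y,F_3,\dots,F_p)$ is a coordinate system on $\mathbb R^n$. Let $(\tilde F_1,\tilde F_2)$ be a pair of objectives as above, with parameter in $U_\infty$. Put
$$F_i=\tilde F_i-\sum_{k\ge3}\nu_{ik}F_k\qquad(i=1,2),\quad\nu_{ik}>0.$$
For fixed $F_3,\dots,F_p$, the pair $(a_1,a_2)$ depends on that parameter and on $(\nu_{ik})$ through a linear isomorphism. So the resulting $A$ form a set of positive measure.

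A Pareto improvement for $F$ is one for $\tilde F$. Hence every point above one of the points $\bar x$ of Step 5 is a Pareto minimum. The linear map $F\mapsto(\tilde F_2,F_3,\dots,F_p)$ takes their values onto a subset of $\mathbb R^{p-1}$ of positive measure. Finally, moving as in Step 5 while keeping $F_3,\dots,F_p$ fixed gives (5.7) with $p-2$ zeros appended. □

Theorems 4.1 and 5.2 together give the following characterization.

**Corollary 5.3.** *Let $p\ge2$ and let $d:\mathbb R^m\to\mathbb R$ be continuous. For $n\ge m$, consider* (VP) *with $q=0$ and $f(x)=(0,d(x_1,\dots,x_m),0,\dots,0)\in\mathbb R^p$. The following statements are equivalent.*

*i) The function $d$ is countably d.c.*

*ii) For every $n\ge m$, every closed $C\subset\mathbb R^n$ and almost every $A$, the values of the Pareto minima at which* (4.1) *has no positive multipliers form an $\mathcal H^{p-1}$-null set.*

*iii) The same holds for the values of the Pareto minima that are not locally properly efficient.*

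**Remark 5.4.** Let $d$ be a primitive of the Takagi function, which is nowhere differentiable and Hölder continuous of every order $\alpha<1$. If $d$ were countably d.c., then by Baire's theorem it would agree with a d.c. function on an interval. Its derivative would then be differentiable almost everywhere there, which is false. So Theorem 4.1 holds for all $C^{1,1}$ data, but its conclusion fails on a compact subset of $\mathbb R^3$ for two objectives, one linear and the other $C^{1,\alpha}$ for every $\alpha<1$.
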